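\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pf}[1]{\medskip\noindent{\em\underline{Proof of #1}:} }
\newcommand{\qed}{\hfill$\Box$\medskip}

\begin{document}
\title{The price of aliasing in heartbeat series: minimax rates for a Gaussian modulation and for changes of its local fractality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Beats are produced by integrating a rate proportional to $(1+\sigma Y)_+$, where $Y$ is a stationary, differentiable Gaussian process with integrable covariance. Only the beat times in $[0,T]$ are observed. We determine, for small $\sigma$, how many beats are needed to overcome aliasing. Suppose that $T\le e^{c/\sigma^2}$ and that the spectrum of $Y$ is limited at a point strictly between $K$ and $K+1$ times the Nyquist frequency, $K\ge1$. Then the minimax squared risk for the covariance of $Y$ on a bounded interval is of order $\min(1,\sigma^{-2K}/T)$. For the exponent of a power law holding on a band with $q\ge1$ aliases, it is of order $\min(1,\sigma^{-2q}/T)$. A known number of well separated changes of size $\Delta$ in this exponent can be dated within $\sigma^{-2q}\Delta^{-2}$ beats, and for small $\Delta$ this is optimal when the dependence between regimes is unrestricted. Without a band limit, the number of beats needed to estimate the exponent to a small fixed accuracy is exponential in $\sigma^{-2}$.
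\end{abstract}
{\em Keywords:} Heart rate variability; Integrate-and-fire model; Aliasing; Locally fractional Gaussian process; Minimax rate; Detection of abrupt changes.

\section{Introduction}
Records of marathon runners led Bardet and Kammoun \cite{BK} to model the cumulated heart rate by a continuous-time Gaussian process. Its spectral density is a power law on one frequency band and is left unspecified elsewhere. The exponent $H$, called the local-fractality parameter, is read as a sign of fatigue, and the aim is to estimate it and to date its changes. The theorems of \cite{BK} for this model require a path observed on a grid whose step tends to zero. This keeps the unspecified part of the spectrum from folding onto the band.

A heart provides no such grid. It gives one number per beat, at instants chosen by the signal itself. In the standard description, the integral pulse frequency modulation or integrate-and-fire model \cite{Bayly,HM,Teich}, a beat occurs whenever the integrated rate reaches a new integer. Half the mean heart rate is usually regarded as a Nyquist limit for this model \cite{Brennan,Sornmo}. In runners, the stride produces oscillations above that limit \cite{Bailon}. So one would like to know what the beats alone reveal about the continuous-time process, and how many of them are needed.

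We answer this question up to constants for a Gaussian modulation of small depth $\sigma$ with integrable covariance. The mean rate is unknown and $T$ is the duration of the record.
\begin{enumerate}
\item If the spectrum is band-limited and $T\le e^{c/\sigma^2}$, each alias multiplies the required duration by $\sigma^{-2}$. The minimax squared risk for $H$ is of order $\min(1,\sigma^{-2q}/T)$ on a band with $q\ge1$ aliases (Theorem \ref{thH}). A corresponding result holds for the covariance function (Theorem \ref{thcov}).
\item If the spectrum has no band limit, as in \cite{BK}, no method estimates $H$ to a small fixed accuracy from fewer than $e^{c/\sigma^2}$ beats, while $e^{C/\sigma^2}$ beats suffice (Theorem \ref{thinf}).
\item In the setting of item 1, a known number of well separated changes of size $\Delta$ in $H$ can be dated within $\sigma^{-2q}\Delta^{-2}$ beats, whatever happens to the mean rate and to the rest of the spectrum within the model. For small $\Delta$ this is optimal if the regimes may depend on each other arbitrarily (Theorem \ref{thcp}).
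\end{enumerate}
The reason is as follows. Regular samples give the variogram only at integer lags. Beats give it on windows of width $\sigma$ around the nonzero integers, and so give its $l$-th derivative there with error $\sigma^{-l}T^{-1/2}$. Separating $q$ aliases takes $q$ derivatives. The harder point is that no feature of the joint law of the beats does better. This is Lemma \ref{lemTV}, and it has to hold for $T$ far larger than $\sigma^{-2}$, well beyond the range of a first-order expansion in $\sigma$.

Alias-free random sampling goes back to Shapiro and Silverman \cite{SS} and Masry \cite{Masry}. Bardet and Bertrand \cite{BB} developed a wavelet version and applied it to heartbeats. In these works the sampling times are independent of the signal. Lazar and T\'oth \cite{LT} recover a band-limited path from firing times when the firing rate exceeds the Nyquist rate. Gersten {\it et al.} \cite{Gersten} report a method for RR intervals that performs well beyond the Nyquist frequency. Later work on changes of the memory parameter, such as \cite{BG}, concerns regularly sampled series.

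The closest results are those of Lindner \cite{Lindner} and Schwalger, Droste and Lindner \cite{SDL}. They express the interval statistics of an integrate-and-fire neuron, under weak noise, through the correlation of its input. Our identity (\ref{mean}) is a relative of their formulas and of the count distribution in \cite{Gestri}. We know of no risk bounds in this literature. We also use the classical idea of sampling at bunched nodes \cite{Yen}. A sample size that grows by a power of the noise parameter for each matched moment is familiar from multireference alignment \cite{Perry}.

Section \ref{main} gives the model, the estimators and the theorems. Section \ref{appl} discusses heart rate series, and Section \ref{proofs} contains the proofs.

\section{Main results}\label{main}
\subsection{Notations and assumptions}
Let $Y$ be a centered stationary Gaussian process with covariance $r(t)=\int_\R e^{it\xi}f(\xi)\,d\xi$. Put
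\[
X_t=\int_0^tY_s\,ds,\qquad v(h)=\E X_h^2=\int_\R(2-2\cos h\xi)\,\frac{f(\xi)}{\xi^2}\,d\xi ,
\]
so that $v''=2r$. Let $U$ be uniform on $[0,1)$ and independent of $Y$. We observe the beat counter
\begin{equation}\label{model}
N(t)=\Big\lfloor U+\int_0^{\mu t}(1+\sigma Y_s)_+\,ds\Big\rfloor,\qquad 0\le t\le T .
\end{equation}
Its increments are stationary. The baseline rate $\mu\in[1/2,2]$ is unknown. The time unit of $Y$ is the baseline interval between beats, so the Nyquist frequency is $\pi$. Fix a constant $A$ and a bandwidth $\Omega$, which is either infinite or satisfies
\[
K\pi<\Omega<(K+1)\pi\quad\text{for an integer }K\ge1 .
\]
{\bf Assumption G$(\Omega)$:} $\int|r|\le A$, $\int(1+\xi^2)f\le A$, $v(h)\ge1/A$ for $h\ge1/2$, and $f=0$ outside $[-\Omega,\Omega]$.

\medskip
Fix $-1/2<H_-<H_+$ and a band $B=[\xi_-,\xi_+]\subset(0,\Omega)$, $\xi_-<\xi_+$, containing no multiple of $\pi$.

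\medskip\noindent
{\bf Assumption LF$(\Omega)$:} G$(\Omega)$ holds, and $f(\xi)=\beta\,\xi^{1-2H}$ on $B$ for some $\beta\ge1/A$ and $H\in[H_-,H_+]$.

\medskip
Under LF$(\Omega)$, the process $X$ is locally fractional with parameter $H$ in the sense of \cite{BK}. For finite $\Omega$ we suppose that $\pm\Omega\notin B+2\pi\Z$, and set
\[
M=\{m\in\Z:\ B+2\pi m\subset(-\Omega,\Omega)\},\qquad q=|M|-1 .
\]
Then $M$ consists of consecutive integers and contains $0$. The number $q$ of aliases of the band is $K$ or $K-1$.

Throughout, $A$ is large enough in terms of $\Omega,B,H_\pm$, and $0<\sigma\le\sigma_0$. The positive constants $\sigma_0,c,C$ depend only on the fixed parameters, never on $\sigma,T,\mu,f$ or $\Delta$. The sign $\asymp$ denotes two-sided bounds with such constants. Estimators may use $\sigma$ and the fixed parameters. Since $f$ is unknown, knowing $\sigma$ only means knowing the order of magnitude of the modulation. Suprema over an assumption include the supremum over $\mu$.

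\subsection{Estimation of the covariance}
Let $\Omega<\infty$, let $\zeta$ be standard normal, and put $Q(u,s)=\E(u+s\zeta)_+$. Let $\widehat\mu$ be the projection of $N(T)/T$ on $[1/2,2]$. For $h=k+\sigma u$, with an integer $1\le k\le T/8$ and $|u|\le K$, define
\[
\widehat Q=\frac2{\sigma T}\int_0^{T/2}\big(N(t+h/\widehat\mu)-N(t)-k\big)_+\,dt .
\]
Let $\widehat s$ minimize $|Q(u,s)-\widehat Q|$ over $A^{-1/2}\le s\le(Ah)^{1/2}$, and set $\widehat v(\pm h)=\widehat s^{\,2}$. For $k>T/8$ set $\widehat v(\pm h)=0$.

\begin{proposition}\label{prv}
Under G$(\Omega)$, if $\sigma^{-2}\le T\le e^{c/\sigma^2}$, then for all integers $k\ne0$ and all $|u|\le K$,
\[
\E\big(\widehat v(k+\sigma u)-v(k+\sigma u)\big)^2\le C|k|^3/T .
\]
\end{proposition}

Interpolating these values by formula (\ref{lagrange}) below gives an optimal estimator of $r$.

\begin{theorem}\label{thcov}
Let $K\pi<\Omega<(K+1)\pi$ with $K\ge1$, and fix $L>0$. For $1\le T\le e^{c/\sigma^2}$,
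\[
\inf_{\widehat r}\ \sup_{{\rm G}(\Omega)}\ \E\sup_{0\le t\le L}|\widehat r(t)-r(t)|^2\ \asymp\ \min\Big(1,\frac1{\sigma^{2K}T}\Big).
\]
\end{theorem}

\subsection{Estimation of the local-fractality parameter}
Let $\Omega<\infty$ and $q\ge1$. Choose $a>1$ and a nonzero smooth $\omega\ge0$ such that $\omega$ and $\omega(a\,\cdot)$ are supported in $B$. Define
\[
\psi^*(h)=\int e^{-ih\xi}\omega(\xi)\,d\xi,\qquad
\psi(h)=\psi^*(h)\prod_{j=1}^q(h-\sigma j)\Big(h-\frac{\sigma j}a\Big),
\]
and $\psi_\alpha(h)=\psi(h/\alpha)/\alpha$. Let $c_0,\dots,c_q$ solve the Vandermonde system
\begin{equation}\label{vander}
\sum_{j=0}^qc_j\,e^{2\pi im\sigma j}=\mathbf 1_{m=0},\qquad m\in M .
\end{equation}
For the two scales $\alpha\in\{1,a\}$ put
\[
\widehat\Theta_\alpha=\sum_{j=0}^qc_j\sum_{k\ne0}\psi_\alpha(k+\sigma j)\,\widehat v(k+\sigma j).
\]
The estimator $\widehat H$ is the projection of $\log|\widehat\Theta_a/\widehat\Theta_1|/(2\log a)$ on $[H_-,H_+]$, with an arbitrary value in this interval if the ratio is undefined.

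\begin{theorem}\label{thH}
Let $\Omega<\infty$ and $q\ge1$. For $1\le T\le e^{c/\sigma^2}$,
\[
\inf_{\widetilde H}\ \sup_{{\rm LF}(\Omega)}\ \E(\widetilde H-H)^2\ \asymp\ \min\Big(1,\frac1{\sigma^{2q}T}\Big),
\]
and $\widehat H$ attains this rate.
\end{theorem}
The lower bound holds even if $\mu$ and $\beta$ are known. If the power law holds on a band that violates the conditions on $B$, the upper bound can be applied to a sub-band.

\subsection{Case of a spectrum without band limit}
\begin{theorem}\label{thinf}
Let $\mathcal R=\inf_{\widetilde H}\sup_{{\rm LF}(\infty)}\E(\widetilde H-H)^2$. Then
\[
\mathcal R\ge c\quad\text{for }1\le T\le e^{c/\sigma^2},\qquad\quad
\mathcal R\le C(\sigma^2\log T)^{-1/8}\quad\text{for all }T\ge2 .
\]
\end{theorem}
Thus the logarithm of the duration needed for any small fixed risk is of order $\sigma^{-2}$. We do not claim that the exponent $1/8$ is optimal.

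\subsection{Estimation of the change instants}
Fix an integer $m\ge1$ and $0<\gamma<1/(m+1)$, both known.

\medskip\noindent
{\bf Assumption C$(\Delta)$:} There are $0=\tau_0<\dots<\tau_{m+1}=T$ with $\tau_{j+1}-\tau_j\ge\gamma T$. On $[\tau_j,\tau_{j+1}]$, the increments of the observed counter are those of a counter $N^{(j)}$ of the form (\ref{model}). This counter satisfies LF$(\Omega)$ with its own $\mu_j$, $f_j$ and $H_j$, and $|H_{j}-H_{j-1}|\ge\Delta$ for $1\le j\le m$. The joint law of the $N^{(j)}$ is arbitrary.

\begin{theorem}\label{thcp}
Let $\Omega<\infty$, $q\ge1$, $T\le e^{c/\sigma^2}$ and $\ell_0=\sigma^{-2q}\Delta^{-2}$.

(i) There are estimators, which do not use $\Delta$, such that under C$(\Delta)$
\[
\Prob\Big(\max_j|\widehat\tau_j-\tau_j|>x\ell_0\Big)\le C/x\qquad\text{for all }x>0 .
\]

(ii) If $\Delta\le c$ and $T\ge\ell_0$, every estimator satisfies
\[
\sup_{{\rm C}(\Delta)}\Prob\big(|\widetilde\tau_1-\tau_1|\ge c\,\ell_0\big)\ge1/4 .
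\]
\end{theorem}
Part (ii) uses the freedom in the joint law: its two regimes need not be jointly Gaussian.

\section{Application to heart rate series}\label{appl}
For the marathon record studied in \cite{BBB}, the intervals have mean $0.376$ s and standard deviation $0.01$ s, and there are about $27\,000$ beats. The Nyquist frequency is therefore about $1.3$ Hz, and $\sigma$ is about $0.03$. This gives $\sigma^{-2}\approx10^3$ and $\sigma^{-4}\approx10^6$.

Suppose that the modulation may extend to $3.3$ Hz, that is, $\Omega\approx2.5\pi$. A band inside $(\pi/2,\pi)$ then has one alias, and a band inside $(0,\pi/2)$ has two. The low frequencies are thus the harder ones. In order of magnitude, a marathon is long enough to remove one alias but not two. Since our constants are not explicit, this is only an indication. The lower bounds apply to every function of the beat times, including interpolated tachograms and Lomb periodograms.

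The results rely on Gaussianity, on the linear response of the rate, and on an integrable covariance, so the power law is not allowed to continue into a pole at frequency zero. The restriction $T\le e^{c/\sigma^2}$ ensures that the rate stays positive with high probability. For longer records Theorem \ref{thinf} gives a consistent estimator of $H$, but we do not determine the optimal rate.

\section{Proofs}\label{proofs}
We use three standard facts about Gaussian measures; see \cite{Bog}.

\smallskip\noindent
(F1) Since $\sup_{[0,1]}|Y|\le\int_0^1(|Y|+|Y'|)$, this supremum is sub-Gaussian when $\E Y_0^2+\E Y_0'^2\le C$. Hence $\Prob(\sigma\sup_{[0,T]}|Y|\ge\varepsilon)\le CTe^{-c/\sigma^2}$ for $T\ge1$ and fixed $\varepsilon>0$.

\smallskip\noindent
(F2) Let a Gaussian vector have mean $m(\theta)$ and covariance $\Gamma(\theta)$, both of class $C^1$. If $\Psi$ is $C^2$ with derivatives of polynomial growth, then
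\[
\frac d{d\theta}\E\Psi=m'\cdot\E\nabla\Psi+\frac12\E\langle\Gamma',D^2\Psi\rangle .
\]
The same holds in a separable Banach space for $\sqrt{1-\theta}Z_0+\sqrt\theta Z_1$, with $Z_0,Z_1$ independent and centered. There $\langle\Gamma',b\rangle$ means $\E b(Z_1,Z_1)-\E b(Z_0,Z_0)$ for a bilinear form $b$. As a consequence, the covariance of 1-Lipschitz functions of two jointly Gaussian variables is bounded in modulus by that of the variables.

\smallskip\noindent
(F3) $\Var\Psi\le\E\|D\Psi\|^2$, where $\|D\Psi\|$ is the largest derivative of $\Psi$ in a direction $x$ of the Cameron--Martin unit ball. For a stationary process with spectral density $g$, such directions satisfy $\int|x^{(l)}|^2\le2\pi\sup_\xi\xi^{2l}g(\xi)$.

\subsection{Upper bounds for a band-limited spectrum}
Note that $v(h)\le A|h|$. The first lemma concerns the linear phase $\varphi(t)=U+t+\sigma X_t$.

\begin{lemma}\label{lemvar}
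Let $h=k+\sigma u$ with $k\ge1$, $|u|\le K$, and let $\Lambda_t=(\lfloor\varphi(t+h)\rfloor-\lfloor\varphi(t)\rfloor-k)_+$. Under G$(\Omega)$, for all $T>0$,
\begin{equation}\label{mean}
\E\Lambda_t=\sigma Q\big(u,\sqrt{v(h)}\big),\qquad
\Var\Big(\frac1T\int_0^T\Lambda_t\,dt\Big)\le\frac{C\sigma^2k^2}T .
\end{equation}
\end{lemma}

\pf{Lemma \ref{lemvar}}
Put $D_t=X_{t+h}-X_t$, $e_t=\sigma(u+D_t)_+$ and $s(x)=x-\lfloor x\rfloor-1/2$. Then
\[
\Lambda_t=\lfloor\varphi(t)+e_t\rfloor-\lfloor\varphi(t)\rfloor=e_t+\Lambda_t^\circ,\qquad
\Lambda^\circ_t=s(\varphi(t))-s(\varphi(t)+e_t).
\]
Averaging over $U$ gives $\E(\Lambda_t^\circ\mid Y)=0$, and the formula for the mean follows. By (F2), $\int|\Cov(e_0,e_t)|\,dt\le\sigma^2h^2A$. Since $\Lambda^\circ$ is stationary, it remains to prove that
\begin{equation}\label{osc}
\Big|\int_0^t\E\Lambda^\circ_0\Lambda^\circ_{t'}\,dt'\Big|\le C\sigma^2k\qquad\text{for all }t\ge0 .
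\end{equation}
The integrand need not decay, so we write it as a derivative plus an integrable error.

Let $b(w)=\int_0^1s(x)s(x+w)\,dx$. This function is periodic, centered and $\frac12$-Lipschitz. For a function $\kappa$ write
\[
[\kappa](w,e,e')=\kappa(w)-\kappa(w+e')-\kappa(w-e)+\kappa(w+e'-e).
\]
With $W_t=t+\sigma X_t$, averaging over $U$ gives $\E\Lambda_0^\circ\Lambda_t^\circ=\E[b](W_t,e_0,e_t)$. Let $b_1$ be an antiderivative of $b$. For $\nu\in\R$ set $\kappa_\nu(w)=\int_0^\infty b_1(w-\nu x)e^{-x}dx$. Then
\[
\kappa_\nu'+\nu\kappa_\nu''=b,\qquad|\kappa_\nu''|\le1/2,\qquad|\partial_\nu\kappa_\nu|\le\sup|b| .
\]
Take $\nu(t)=\sigma^2v'(t)/2$, so that $\nu'=\sigma^2r$, and define $J(t)=\E[\kappa_{\nu(t)}](W_t,e_0,e_t)$. We have $|J(t)|\le\frac12\E e_0e_t\le C\sigma^2k$.

Differentiate $J$ by applying (F2) to $(W_t,D_0,D_t)$. To justify this, mollify $b$ and the positive part; the bounds below are uniform and pass to the limit in integrated form. The mean and the variance of $W_t$ contribute
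\[
\E[\kappa_\nu'+\nu\kappa_\nu''](W_t,e_0,e_t)=\E\Lambda_0^\circ\Lambda_t^\circ .
\]
The dependence on $\nu$ contributes at most $C\sigma^2|r(t)|$. The variances of $D_0$ and $D_t$ are constant. The derivatives of $\Cov(W_t,D_0)$, $\Cov(W_t,D_t)$ and $\Cov(D_0,D_t)$ are
\[
\sigma\int_0^hr(t-x)\,dx,\qquad\sigma\int_0^hr(t+x)\,dx,\qquad\int_0^h\big(r(t+h-x)-r(t-x)\big)dx .
\]
They multiply mixed derivatives bounded by $\sigma$, $\sigma$ and $\sigma^2/2$ respectively. Therefore $J'(t)-\E\Lambda_0^\circ\Lambda_t^\circ$ has $L^1$ norm at most $C\sigma^2k$, which proves (\ref{osc}). \qed

\pf{Proposition \ref{prv}}
By evenness take $k\ge1$. For $k>T/8$ the error is $v(h)\le Ck$, and the claim holds. Let $k\le T/8$. By (F1), the event $\mathcal E=\{\sigma\sup_{[0,2T]}|Y|<1\}$ fails with probability at most $C/T$. On $\mathcal E$ we have $N(t)=\lfloor\varphi(\mu t)\rfloor$ on $[0,T]$, $N(T)\le5T$, and
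\[
|\widehat\mu-\mu|\le(1+\sigma|X_{\mu T}|)/T .
\]
The right side has $L^2$ norm at most $C\sigma/\sqrt T$, because $T\ge\sigma^{-2}$.

As $N$ is nondecreasing, replacing $\widehat\mu$ by $\mu$ changes $\sigma\widehat Q$ by at most $Ck|\widehat\mu-\mu|N(T)/T$. After this replacement, $\sigma\widehat Q$ is the average of $\Lambda$ over $[0,\mu T/2]$. Lemma \ref{lemvar} gives
\[
\E\,\mathbf 1_{\mathcal E}\big(\widehat Q-Q(u,\sqrt{v(h)})\big)^2\le Ck^2/T .
\]
Now $\partial_sQ(u,s)$ is the standard normal density at $u/s$, which is bounded below for $s\ge A^{-1/2}$. Hence $|\widehat v(h)-v(h)|\le C\sqrt k\,|\widehat Q-Q(u,\sqrt{v(h)})|$. Outside $\mathcal E$ the error is at most $Ck$. \qed

\pf{the upper bound in Theorem \ref{thcov}}
For $T<\sigma^{-2K}$ use $\widehat r=0$. Otherwise choose $\varepsilon>0$ with $\Omega+\varepsilon<(K+1)\pi$. Let $\vartheta$ be the Fourier transform of a smooth probability density supported in $[-\varepsilon,\varepsilon]$. Put
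\[
G(z)=\prod_{j=0}^K\frac{\sin\pi(z-\sigma j)}{z-\sigma j}.
\]
Its zeros are the points $h_{k,j}=k+\sigma j$ with $k\ne0$, $0\le j\le K$. They are simple, and $|G'(h_{k,j})|\ge c\sigma^K|k|^{-K-1}$.

The functions $v$ and $\vartheta$ are entire, and for every $p$
\[
|v(z)|\le A|z|^2e^{\Omega|\Im z|},\qquad|\vartheta(z)|\le C_p(1+|z|)^{-p}e^{\varepsilon|\Im z|}.
\]
On the circles $|z|=n+1/2$, $n\ge1$, we have $|G(z)|\ge c|z|^{-K-1}e^{(K+1)\pi|\Im z|}$. So the integral of $v(z)\vartheta(x-z)/((z-x)G(z))$ over these circles tends to zero. The residue theorem gives
\begin{equation}\label{lagrange}
v(x)=\sum_{k\ne0}\sum_{j=0}^KL_{k,j}(x)\,v(h_{k,j}),\qquad
L_{k,j}(x)=\frac{\vartheta(x-h_{k,j})\,G(x)}{(x-h_{k,j})\,G'(h_{k,j})}.
\end{equation}
The $L_{k,j}$ are entire and bounded by $C_p\sigma^{-K}|k|^{-p}$ on the disc $|x|\le L+1$. By Cauchy's inequality, so are their second derivatives on $[0,L]$. Take $\widehat r=\frac12\sum L_{k,j}''\,\widehat v(h_{k,j})$, and apply Proposition \ref{prv} and Minkowski's inequality. \qed

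\pf{the upper bound in Theorem \ref{thH}}
We may assume $T\ge\sigma^{-2q}$. Write $\psi(h)=\int e^{-ih\xi}\widetilde\psi(\xi)\,d\xi$. The function $\widetilde\psi$ is a combination of derivatives of $\omega$, so $\widetilde\psi(\alpha\,\cdot)$ is supported in $B$ for $\alpha\in\{1,a\}$. Since $f$ is even and $B$ contains no multiple of $2\pi$,
\[
\int\psi_\alpha(h)v(h)e^{-2\pi imh}dh=-4\pi\int\widetilde\psi\big(\alpha(\xi-2\pi m)\big)\frac{f(\xi)}{\xi^2}\,d\xi .
\]
This vanishes for $m\notin M$. Therefore $x\mapsto\sum_k(\psi_\alpha v)(k+x)$ is a trigonometric polynomial with frequencies in $M$. By (\ref{vander}), its mean is
\[
\Theta_\alpha:=\sum_{j=0}^qc_j\sum_{k\in\Z}(\psi_\alpha v)(k+\sigma j)=-4\pi\beta\,\alpha^{2H}\int\widetilde\psi(\xi)\,\xi^{-1-2H}d\xi .
\]
The terms with $k=0$ vanish, since $v(0)=0$ and $\psi_\alpha(\sigma j)=0$ for $1\le j\le q$. The $q+1$ nodes $e^{2\pi i\sigma j}$ are at mutual distances at least $c\sigma$, so $|c_j|\le C\sigma^{-q}$. As $\psi$ decays rapidly, uniformly in $\sigma$, Proposition \ref{prv} gives $\E|\widehat\Theta_\alpha-\Theta_\alpha|^2\le C\sigma^{-2q}/T$.

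When $\sigma\to0$, $\widetilde\psi$ tends uniformly to $(-1)^q\omega^{(2q)}$. Integrating by parts, $|\Theta_1|/\beta$ tends to
\[
4\pi(2H+1)(2H+2)\cdots(2H+2q)\int\omega(\xi)\,\xi^{-1-2H-2q}d\xi ,
\]
uniformly in $H$. This limit is bounded below because $H_->-1/2$. Since $\Theta_a=a^{2H}\Theta_1$ and $\widehat H$ is bounded, we get $|\widehat H-H|\le C(|\widehat\Theta_1-\Theta_1|+|\widehat\Theta_a-\Theta_a|)$. \qed

\subsection{Lower bounds}
Put $\rho(k)=(1+|k|)^{-2}$. The next lemma compares the entire laws of two records.

\begin{lemma}\label{lemTV}
Fix $\pi'\in(\pi,2\pi)$, $A_0>0$ and an integer $q\ge1$. Let $g_0,g_1$ be even spectral densities, at most $A_0(1+|\xi|)^{-10}$ on $\R$ and at least $1/A_0$ on $[-\pi',\pi']$. Suppose that, for some $\Delta\in[0,1]$, the function $R(h)=\int e^{ih\xi}(g_1-g_0)\,d\xi$ satisfies
\begin{equation}\label{flat}
|R^{(l)}(k+x)|\le A_0\,\Delta\,|x|^{(q-l)_+}\rho(k)\qquad(k\in\Z,\ |x|\le\tfrac14,\ 0\le l\le3).
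\end{equation}
Let $P_0,P_1$ be the laws of the record (\ref{model}) for $\mu=1$ and $f=\xi^2g_0$, $f=\xi^2g_1$. Then for $T\ge1$,
\[
\|P_1-P_0\|_{TV}\le C\Delta\sigma^q\sqrt T+CT^Ce^{-c/\sigma^2}.
\]
\end{lemma}

\pf{Lemma \ref{lemTV}}
Let $n=\lceil T\rceil+4$. Call a quantity negligible if it is $O(n^Ce^{-c/\sigma^2})$. For $\theta\in[0,1]$ let $S$ be, under $\E_\theta$, a stationary Gaussian process with spectral density $(1-\theta)g_0+\theta g_1$. We take $Y=S'$.

\smallskip\noindent
{\bf 1/ Reduction.} The fractional part $V$ of $U-\sigma S_0$ is uniform and independent of $S$. Shift time by $V+2$. The shifted process, again called $S$, has the same law and is independent of $V$. As long as the rate is positive, the beats are the solutions of $t+\sigma S(t)\in\Z$ in $(V+2,V+2+T]$.

Work in the Banach space $C^3([0,n+1])$. For a small constant $\varepsilon\le1/8$, let
\[
\mathcal G=\{\sigma\|S^{(l)}\|_\infty<\varepsilon,\ l\le2\},\qquad
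\mathcal G'=\{\sigma\|S^{(l)}\|_\infty\le\varepsilon/10,\ l\le3\}.
\]
By (F1), the complement of $\mathcal G'$ has negligible probability. On $\mathcal G$, the equation $t+\sigma S(t)=j$ has a unique solution for each $1\le j\le n$, namely
\[
t_j=j-\sigma y_j,\qquad y_j=S(t_j).
\]
The record is then a function of $V$ and $y=(y_j)$.

We need a smooth cutoff. Take a smooth $a_0\ge0$ with bounded derivatives, vanishing on $[-\varepsilon/10,\varepsilon/10]$, with $a_0(x)\ge|x|-\varepsilon/5$. Take a smooth $a_1$ with values in $[0,1]$, equal to $1$ near $0$ and to $0$ on $[\varepsilon/5,\infty)$. Set
\[
\chi(S)=a_1\Big(\sum_{l\le3}\int_0^{n+1}a_0(\sigma S^{(l)}(t))\,dt\Big).
\]
The inequality in (F1) shows that $\chi$ is supported in $\mathcal G$. It equals $1$ near $\mathcal G'$, and its first two derivatives have norm $O(n^2)$. It is now enough to show that, uniformly in $\theta$ and in Borel sets $\mathcal A\subset\R^n$,
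\begin{equation}\label{goal}
\Big|\frac d{d\theta}\E_\theta\big[\chi\,\mathbf 1_{\mathcal A}(y)\big]\Big|\le C\Delta\sigma^q\sqrt n+\text{negligible}.
\end{equation}

\smallskip\noindent
{\bf 2/ A density for $y$.} Choose a real even Schwartz function $e$ with $e(j)=\mathbf 1_{j=0}$ on $\Z$, whose Fourier transform is supported in $[-\pi',\pi']$. For a finite signed measure $\nu$, Parseval's identity gives
\[
\sum_k\Big|\int e(t-k)\,\nu(dt)\Big|^2\le C\int_{-\pi'}^{\pi'}|\widehat\nu(\xi)|^2d\xi .
\]
So, for a small constant $b>0$, subtracting $b^2\sum_{k=1}^ne(s-k)e(t-k)$ from the covariance of $S$ leaves a covariance. We may therefore write
\[
S=Z+\sum_{k=1}^n\eta_k\,e(\cdot-k),
\]
where $\eta\sim\mathcal N(0,b^2I_n)$ is independent of the Gaussian process $Z$. Only the law of $Z$ depends on $\theta$. Its covariance is affine in $\theta$ with derivative $R(s-t)$, and $\E\|Z\|_{C^3}^2\le Cn$.

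For $y$ with $\max|\sigma y_j|<\varepsilon$, put $t_j=j-\sigma y_j$ and define the matrices
\[
\Phi_l=\big(e^{(l)}(t_j-k)\big)_{j,k},\qquad F=\Phi_0^{-1},\qquad P=\Phi_1F .
\]
The entries of $\Phi_0-I$ are at most $C\varepsilon\rho(j-k)$ in modulus, and $\rho*\rho\le C\rho$. For small $\varepsilon$ the Neumann series shows that $F$ exists. The entries of $F$, $P$ and $\Phi_l$ are all $O(\rho(j-k))$.

Given $y$ and $Z$, the equations $S(t_j)=y_j$ determine $\eta=F\big(y-(Z(t_j))_j\big)$. They thus determine a path $S_{y,Z}$ and the numbers $z_j=S'_{y,Z}(t_j)$. For fixed $Z$, the map $\eta\mapsto y$ is a bijection from $\{S\in\mathcal G\}$ onto $\{y:S_{y,Z}\in\mathcal G\}$. Differentiating $S(t_j)=y_j$ gives $(\Phi_0\,d\eta)_j=(1+\sigma z_j)\,dy_j$. This change of variables, of the Kac--Rice type, yields
\begin{equation}\label{dens}
\E_\theta[\chi\mathbf 1_{\mathcal A}(y)]=\int_{\mathcal A}\E_\theta\big[\chi(S_{y,Z})\,e^{\mathcal L(y,Z)}\big]dy,\qquad
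e^{\mathcal L}=\frac{e^{-|\eta|^2/2b^2}\prod_j(1+\sigma z_j)}{(2\pi b^2)^{n/2}|\det\Phi_0|},
\end{equation}
the integral being restricted to $\max|\sigma y_j|<\varepsilon$.

\smallskip\noindent
{\bf 3/ The derivative in $\theta$.} Fix $y$, and hence the $t_j$. Perturb $Z$ in a direction $x$, and write $\mathbf x=(x(t_j))_j$, $\mathbf x'=(x'(t_j))_j$. Then $\eta$ changes by $-F\mathbf x$, $z$ changes by $\mathbf x'-P\mathbf x$, and $S_{y,Z}$ changes by a function of norm at most $C\|x\|_{C^3}$. Put
\[
w_j=(1+\sigma z_j)^{-1},\qquad W=\operatorname{diag}(w),\qquad s=b^{-2}F^\top\eta-\sigma P^\top w .
\]
The first two derivatives of $\mathcal L$ in $Z$ are
\[
D\mathcal L(x)=s^\top\mathbf x+\sigma w^\top\mathbf x',\qquad
D^2\mathcal L(x,x)=-b^{-2}|F\mathbf x|^2-\sigma^2|W(\mathbf x'-P\mathbf x)|^2 .
\]
Let $R_l=(\sigma^lR^{(l)}(t_j-t_k))_{j,k}$. Pairing $D\mathcal L\otimes D\mathcal L+D^2\mathcal L$ with the kernel $R$ gives
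\begin{align*}
\Xi={}&s^\top R_0s+2w^\top R_1s-w^\top R_2w-b^{-2}\tr(FR_0F^\top)\\
&+\tr\big(W^2(R_2+2\sigma R_1P^\top-\sigma^2PR_0P^\top)\big).
\end{align*}
Apply (F2) to $Z$ inside (\ref{dens}), integrate in $y$, and undo the change of variables. We obtain
\[
\frac d{d\theta}\E_\theta[\chi\mathbf 1_{\mathcal A}(y)]=\frac12\,\E_\theta\big[\mathbf 1_{\mathcal A}(y)(\chi\Xi+\Xi')\big],
\]
where $\Xi'$ collects the terms containing a derivative of $\chi$. It vanishes on $\mathcal G'$ and outside $\mathcal G$, and it is at most $Cn^C(1+|\eta|)$ in modulus. So $\E_\theta|\Xi'|$ is negligible. Moreover $|\Xi|\le C(n+|\eta|^2)$ on $\mathcal G$. These bounds also justify exchanging the integrals in $y$ and $\theta$.

For $\mathcal A=\R^n$ the left side is $\frac d{d\theta}\E_\theta\chi(S)$, which is negligible by (F2) applied directly to $\chi$. Hence $\E_\theta(\chi\Xi)$ is negligible. To prove (\ref{goal}) it remains to show that
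\begin{equation}\label{varXi}
\Var_\theta(\chi\Xi)\le Cn\Delta^2\sigma^{2q}+\text{negligible}.
\end{equation}

\smallskip\noindent
{\bf 4/ The variance.} Apply (F3) to the pair $(Z,\eta)$. The term containing $D\chi$ is negligible. A unit Cameron--Martin direction changes $\eta$ by a vector of norm at most $b$. It changes $S$ by a function $x$ in the unit ball associated with $S$, so $\int(x^2+x'^2+x''^2)\le C$. As $|t_j-j|<1/2$, this gives $\sum_j(x(t_j)^2+x'(t_j)^2)\le C$. On $\mathcal G$ the induced changes of $y$ and $z$ are
\[
dy_j=w_j\,x(t_j),\qquad dz_j=x'(t_j)-\sigma S''(t_j)\,dy_j ,
\]
and both have bounded Euclidean norm. Thus $\|D\Xi\|\le C|\nabla\Xi|$ on $\mathcal G$, where $\nabla$ is the gradient of the explicit function $\Xi$ in the $3n$ variables $(y,z,\eta)$.

Expand the matrix products in $\Xi$. This gives a fixed number of sums with bounded coefficients, each over a bounded number of indices. Every summand is a product of factors $\eta_j$, $w_j$, entries of $F$ and $\Phi_l$, and {\em exactly one} entry of some $R_l$. The matrix entries link the indices into a connected graph. The derivatives of the factors are $\partial_{z_p}w_j=-\sigma w_j^2\mathbf 1_{j=p}$, $\partial_{\eta_p}\eta_j=\mathbf 1_{j=p}$, and
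\begin{gather*}
\partial_{y_p}(\Phi_l)_{jk}=-\sigma(\Phi_{l+1})_{jk}\mathbf 1_{j=p},\qquad
\partial_{y_p}F_{jk}=\sigma F_{jp}(\Phi_1F)_{pk},\\
\partial_{y_p}(R_l)_{jk}=(R_{l+1})_{jk}(\mathbf 1_{k=p}-\mathbf 1_{j=p}).
\end{gather*}
So each partial derivative of $\Xi$ has the same form, with $l\le3$ and with one index fixed at $p$.

On $\mathcal G$ we have $|w_j|\le2$. Since $t_j-t_k=j-k-\sigma(y_j-y_k)$, condition (\ref{flat}) gives
\[
|(R_l)_{jk}|\le C\Delta\sigma^q(1+|y_j|+|y_k|)^q\rho(j-k),\qquad l\le3 .
\]
The variables $\eta_j$ and $|y_j|\mathbf 1_{\mathcal G}\le\sup_{|t-j|\le1}|S(t)|$ have bounded moments of every order. By H\"older's inequality, each summand restricted to $\mathcal G$ has $L^2$ norm at most $C\Delta\sigma^q$ times the product of $\rho$ over the edges of its graph. Keep only a spanning tree and sum over the free indices, using $\sum\rho<\infty$. Each of the $3n$ partial derivatives then has $L^2$ norm at most $C\Delta\sigma^q$ on $\mathcal G$. This proves (\ref{varXi}). \qed

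\pf{the lower bounds in Theorems \ref{thcov}, \ref{thH} and \ref{thinf}}
We use the two-point bound: if two laws are within $1/2$ in total variation and their parameters are at distance $\delta$, the minimax squared risk is at least $\delta^2/16$.

Take a compact interval $B'$ containing $B$ in its interior, satisfying the same conditions as $B$ and having the same set $M$. Let $g_0$ be smooth, even, positive on $(-\Omega,\Omega)$, zero elsewhere, and equal to $\xi^{-1-2H_-}$ on $B$. If $\Omega=\infty$, take $g_0=|\xi|^{-10}$ for large $|\xi|$. Let $\omega_1$ be smooth, supported in $B'$ and equal to $1$ on $B$. Put
\[
d(\xi)=\omega_1(\xi)\big(\xi^{-1-2(H_-+\Delta)}-\xi^{-1-2H_-}\big).
\]
Each derivative of $d$ is $O(\Delta)$. Choose a periodic function $p(h)=\sum_mp_me^{2\pi imh}$ with real coefficients and $p_0=1$, as follows.
\begin{itemize}
\item If $\Omega<\infty$, $p$ is a multiple of $e^{2\pi ih\min M}(1-e^{2\pi ih})^q$. Its frequencies are exactly those of $M$, and it vanishes to order $q$ on $\Z$.
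\item If $\Omega=\infty$, $p$ is smooth, real, even, and zero on $[-1/4,1/4]$.
\end{itemize}
Define
\[
g_1(\xi)=g_0(\xi)+\sum_mp_m\big(d(\xi-2\pi m)+d(-\xi-2\pi m)\big).
\]
Since $B'$ contains no multiple of $\pi$, only the term $d(\xi)$ contributes on $B$. Thus $g_1=\xi^{-1-2(H_-+\Delta)}$ there. For $\Delta$ below a constant $\Delta_0$ we have $g_0/2\le g_1\le2g_0$.

Both densities $\xi^2g_0$ and $\xi^2g_1$ satisfy LF$(\Omega)$ with $\beta=1$ when $A$ is large. Indeed, they and their second derivatives are bounded in $L^1$, which bounds $\int|r|$. Also $v(h)\ge\int(1-\cos h\xi)g_0\,d\xi\ge c$ for $h\ge1/2$. Finally,
\[
R(h)=2\Re\Big(p(h)\int e^{ih\xi}d(\xi)\,d\xi\Big).
\]

For $\Omega<\infty$, (\ref{flat}) holds. Taking $\Delta=c\min(1,\sigma^{-q}T^{-1/2})$ in Lemma \ref{lemTV} gives the lower bound of Theorem \ref{thH}.

For $\Omega=\infty$ take $\Delta=\Delta_0$. The function $R$ vanishes on $\Z+[-1/4,1/4]$, so Lemma \ref{lemTV} applies with its first term equal to zero. This gives the lower bound of Theorem \ref{thinf}.

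For Theorem \ref{thcov} take an auxiliary band inside $(K\pi,\Omega)$, for which $q=K$, and use $d=\Delta\omega_1$. The difference of the two covariances of $Y$ is $-R''$. It is $\Delta$ times a fixed nonzero entire function, so its supremum norm on $[0,L]$ is at least $c\Delta$. Conclude as for Theorem \ref{thH}. \qed

\subsection{Upper bound without band limit}
\pf{the upper bound in Theorem \ref{thinf}}
We may assume that $\lambda=\sigma^2\log T$ is large. Put $p=\sqrt\lambda/\sigma^2$, $\delta=\lambda^{-1/8}$ and $m_p=\|\zeta_+\|_p\asymp\sqrt p$. The process $\widetilde Y_t=\mu Y_{\mu t}$ has covariance $\widetilde r(h)=\mu^2r(\mu h)$, and the beat rate is $(\mu+\sigma\widetilde Y_t)_+$. For $0\le h\le T/4$ define
\[
V_t=\frac{\min\big(N(t+\delta)-N(t),\ N(t+h+\delta)-N(t+h)\big)}{\sigma\delta},\qquad
V^*_t=\min(\widetilde Y_t,\widetilde Y_{t+h})_+ .
\]
A count differs from the integrated rate by at most $1$. Therefore
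\begin{equation}\label{VV}
|V_t-V^*_t|\le\frac3{\sigma\delta}+W_t+W_{t+h},\qquad W_t=\frac1\delta\int_0^\delta|\widetilde Y_{t+x}-\widetilde Y_t|\,dx ,
\end{equation}
and $\|W_t\|_p\le C\delta\sqrt p$.

The minimum of $\widetilde Y_0$ and $\widetilde Y_h$ is their half-sum minus the modulus of their half-difference, and these two are independent. The half-sum has variance $s(h)^2=(\widetilde r(0)+\widetilde r(h))/2$. Conditional Jensen's inequality gives
\[
s(h)m_p-C\le\|V^*_0\|_p\le s(h)m_p .
\]
Let $\|\cdot\|_{p,T}$ be the $L^p$ norm for the uniform probability on $[0,T/2]$. Since $f$ is bounded, (F3) and the Cauchy--Schwarz inequality give
\[
\Var\big(\|V^*\|_{p,T}^p\big)\le Cp^2\,\E(V_0^*)^{2p-2}/T\le(C\sqrt p)^{2p}/T .
\]
Using $|x^{1/p}-x'^{1/p}|\le|x-x'|^{1/p}$, we deduce that $\E\big|\|V^*\|_{p,T}-\|V_0^*\|_p\big|\le C\sqrt p\,T^{-1/2p}$.

Let $\widehat s(h)$ be $\|V\|_{p,T}/m_p$, truncated at the bound $2\sqrt A$ on $s(h)$. By (\ref{VV}) and Minkowski's inequality,
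\[
\E|\widehat s(h)-s(h)|\le C\Big(\delta+\frac1{\sigma\delta\sqrt p}+T^{-1/2p}\Big)\le C\lambda^{-1/8}.
\]
So $\widetilde r(h)=2s(h)^2-s(0)^2$ is estimated with mean absolute error $C\lambda^{-1/8}$. The same is true of $\mu$. Indeed, $N(T)/T$ has mean $Q(\mu,\sigma s(0))$ and variance $O(1/T)$ by (F2). The function $Q$ is Lipschitz in its second argument, and its derivative in $\mu$ is at least $1/2$.

With $\psi^*_\alpha(h)=\psi^*(h/\alpha)/\alpha$ and $\alpha\in\{1,a\}$, we have
\[
\frac1\mu\int\widetilde r(h)\,\psi^*_\alpha(\mu h)\,dh=2\pi\beta\,\alpha^{2H-2}\int\omega(\xi)\,\xi^{1-2H}d\xi\ \ge\ c .
\]
Restrict the left side to $|h|\le T/4$ and substitute the estimators of $\widetilde r$ and $\mu$. The mean absolute error is at most $C\lambda^{-1/8}$. Solve for $H$ from the ratio at the two scales and project on $[H_-,H_+]$. The resulting error is bounded, so its mean square is also at most $C\lambda^{-1/8}$. \qed

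\subsection{The change instants}
\pf{Theorem \ref{thcp}}
(i) We use a coarse search followed by a bisection. For related logarithmic searches see \cite{Kov}. We may assume that $x$ is large and $x\ell_0<T$.

Let $\widehat H(I)$ be the estimator of Theorem \ref{thH} computed from a block $I$ of length $\ell\ge1$. Call $I$ {\em faulty} if it lies in one regime and $\widehat H(I)$ errs by at least $\Delta/8$. By Chebyshev's inequality this has probability at most $C\ell_0/\ell$.

Let $\ell_*$ be the power of two in $(\gamma T/20,\gamma T/10]$, and let $I_k=[k\ell_*,(k+1)\ell_*)$. Choose $m$ indices in turn. Each maximizes $|\widehat H(I_{k+1})-\widehat H(I_{k-1})|$ among the indices at distance at least $3$ from those already chosen. Suppose that no $I_k$ is faulty, and let $\tau_j\in I_{k_j}$. The contrast is at least $3\Delta/4$ at each $k_j$. It is at most $\Delta/4$ at indices at distance at least $2$ from all the $k_j$. The $k_j$ are at least $10$ apart, so the ordered choices satisfy $|\widehat k_j-k_j|\le1$. The numbers $\widehat H^\pm=\widehat H(I_{\widehat k_j\pm2})$ are then within $\Delta/8$ of the exponents on the two sides of $\tau_j$.

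Start from $\theta=\widehat k_j\ell_*$, so that $|\theta-\tau_j|\le2\ell_*$. For $\ell=\ell_*,\ell_*/2,\dots,1$, cut $[\theta-2\ell,\theta+2\ell)$ into four blocks. Count the number $\nu$ of them whose estimate is closer to $\widehat H^-$ than to $\widehat H^+$, and replace $\theta$ by $\theta+(\nu-2)\ell$. The last value is $\widehat\tau_j$. If a required block falls outside $[0,T]$, define $\widehat\tau_j$ arbitrarily.

If $|\theta-\tau_j|\le2\ell$ before a step and none of its blocks is faulty, then $|\theta-\tau_j|\le\ell$ after it. These blocks belong to a deterministic family of at most eight dyadic blocks of length $\ell$ near $\tau_j$. Fix a power of two $\ell\in[1,\ell_*]$. Summing over scales, no block of length at least $\ell$ in these families, and no $I_k$, is faulty, except with probability $C\ell_0/\ell$. On that event the error after step $\ell$ is at most $\ell$, and the later steps move $\theta$ by at most $2\ell$ in total. Take for $\ell$ the largest power of two not exceeding $\min(\ell_*,x\ell_0/3)$. Then $\ell\ge cx\ell_0$, and (i) follows.

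(ii) Take the densities $\xi^2g_0$ and $\xi^2g_1$ constructed above, whose exponents differ by $\Delta$, and use them alternately in the successive regimes. Put $\tau=T/(m+1)$ and $\ell=c\ell_0$. By Lemma \ref{lemTV}, the increments of $N^{(0)}$ and $N^{(1)}$ on $[\tau,\tau+\ell]$ have laws within $1/2$ in total variation. Couple the two counters so that these increments coincide with probability at least $1/2$, and take the other counters independent of them.

Let $\tau_j=j\tau$ for $j\ge2$, and let $\tau_1$ be either $\tau$ or $\tau+\ell$. Both configurations satisfy C$(\Delta)$ if $c$ is small. They produce the same record with probability at least $1/2$. So under one of them the error is at least $\ell/2$ with probability at least $1/4$. \qed

\end{document}
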